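# On the Convergence of Warm-Started Data Mixing at Every Look-ahead Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Data weights are often learned during training: the model takes $K$ gradient steps, the weights take one step on the resulting validation loss, and the cycle repeats. Earlier analyses report that this warm-started scheme produces sparse weights and benefits from a longer horizon $K$. They leave open whether the coupled iterates converge. We answer this question for strongly convex losses.

When some mixture reaches the validation optimum, a sum of three explicit angles gives a sharp threshold. Below $\pi/2$, suitable step sizes give convergence from every initialization to an optimal mixture of maximal support. Above $\pi/2$, there are instances on which every weight step size fails. The sum increases with $K$, so the one-step method is globally convergent on a strictly larger class than the exact hypergradient method.

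When no mixture reaches the validation optimum, every finite horizon can oscillate forever, even with condition numbers arbitrarily close to one. For generic quadratic sources below the threshold, the weights then become sparse whether or not they converge.

## 1 Introduction

Training data often come from several sources, and their proportions affect performance on the target task. Given source losses $\ell_1,\dots,\ell_n$ and a validation loss $F$, data mixing asks for weights $w$ in the probability simplex $\Delta$ that solve

$$\min_{w\in\Delta}F(\theta(w)),\qquad \theta(w):=\arg\min_\theta \ell_w(\theta),\qquad \ell_w:=\sum_i w_i\ell_i. \tag{1}$$

A source may be a whole domain or a single example. The objective in (1) is generally nonconvex in $w$, even when all losses are quadratic.

Retraining for each candidate $w$ is expensive. Practical methods therefore keep the current model, look a few steps ahead, and raise the weights of the sources that reduce the validation loss (Ren et al., 2018; Fan et al., 2024a,b). The weights and the model then form a feedback loop. Does this loop converge, and does it solve (1) when it does?

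Existing theory gives partial answers. Ivanova and Ablin (2023) study the two limits in which one variable moves much faster than the other, and find sparse weights when the weights move fast. Das et al. (2026) study a horizon that grows with the training budget. Neither determines the long-run behavior at a fixed horizon and fixed step sizes.

We show that this behavior depends on whether the target is *reachable*, meaning that $\theta(w)$ minimizes $F$ for some $w$. Our results are the following.

- **A sharp threshold for every horizon.** For reachable targets, we determine the condition numbers for which the method solves (1) globally, apart from the boundary case (Theorems 3.3 and 3.4). The one-step guarantee allows any ratio between the two speeds. A longer horizon makes the threshold more restrictive.
- **Non-convergence.** For unreachable targets, every finite horizon admits an almost perfectly conditioned instance on which almost no trajectory converges, for any weight step size (Theorem 3.5). With inverse-Hessian scores and fast weights, convergence can fail even for reachable targets (Theorem 3.7).
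- **The cause of sparsity.** Below the threshold, a reachable target gives a limit of maximal support. An unreachable target forces collapse for generic quadratic sources (Theorem 3.6). Neither statement assumes convergence.

## 2 Related Work

### 2.1 Learning Data Weights

DoGE (Fan et al., 2024a) and Dynamic Gradient Alignment (Fan et al., 2024b) update domain weights multiplicatively, using inner products between source and target gradients. Up to smoothing and the point at which gradients are evaluated, this is the case $K=1$ below.

Ivanova and Ablin (2023) is the closest work. They model warm starting by a differential equation with inverse-Hessian scores. They recover the exact bilevel flow when the model is fast, and derive sparsity from the limits of the frozen-model flow when the weights are fast. Du et al. (2026) prove that normalized weights become one-hot when the alignment scores are constant and one score is largest. We use this winner-takes-all mechanism in Theorem 3.4, where the model moves and the leading score must be shown to stay ahead.

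Das et al. (2026) consider strongly convex sources and a budget of $N$ model updates. They show that one step can perform poorly, and obtain a preferred horizon of $\Theta(\log N)$ with exact gradients. We fix the horizon and identify where the iterates go. Our constants depend on the initial distance to the optimum, so they allow a long transient from a distant start.

### 2.2 Truncated Hypergradients

Truncated differentiation is usually analyzed through its error relative to the exact hypergradient (Shaban et al., 2019; Ji et al., 2022; Bolte et al., 2023). For nonconvex outer objectives, this yields stationarity, generally up to a truncation error. We instead compare the scores directly with an optimal mixture. This gives global optimality, including on instances where exact hypergradients lead to a trap.

### 2.3 Multiplicative Weights and Population Dynamics

Our proofs use several classical ideas. Relative entropy is the standard potential for multiplicative weights (Freund and Schapire, 1999). Adding it to the energy of a coupled system is a passivity argument (Cheung and Piliouras, 2021). Adding operator angles to certify positivity goes back to Gustafson (1968).

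The oscillating example realizes the cyclic competition of May and Leonard (1975). The collapse argument is a form of Volterra's exclusion principle (Hofbauer and Sigmund, 1998). Almost-sure avoidance of unstable fixed points follows the approach of Lee et al. (2019).

## 3 Convergence of Warm-Started Data Mixing

This section states the results. The appendices contain the proofs.

### 3.1 Notation and Problem Setup

All losses are twice continuously differentiable on $\mathbb R^d$. The source Hessians are Lipschitz, and

$$\mu I\preceq\nabla^2\ell_i\preceq LI,\qquad \mu_FI\preceq\nabla^2F\preceq L_FI,$$

with $\mu,\mu_F>0$. Put $\kappa=L/\mu$ and $\kappa_F=L_F/\mu_F$. Let $\theta^*$ minimize $F$, and define

$$g_i:=\nabla\ell_i(\theta^*),\qquad W^*:=\Big\{w\in\Delta:\sum_iw_ig_i=0\Big\}.$$

The target is reachable exactly when $W^*\neq\emptyset$. In that case $W^*$ is the solution set of (1). Reachability does not require $F$ to be a mixture of the source losses.

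For an initial model $\theta_0$, we use the constants

$$G_0:=\max_i\|g_i\|,\qquad R:=\max\{\|\theta_0-\theta^*\|,\,G_0/\mu\},\qquad G:=G_0+LR.$$

Initial weights are always strictly positive, with smallest entry $w_{\min}$.

### 3.2 Updating the Mixture

Fix a horizon $K$, a model step size $\eta\in(0,1/L]$, and a weight step size $\beta>0$. Round $t$ starts at $\theta_{t,0}=\theta_t$ and computes

$$\theta_{t,k+1}=\theta_{t,k}-\eta\nabla\ell_{w_t}(\theta_{t,k}),\qquad \theta_{t+1}=\theta_{t,K}, \tag{2}$$

$$a_{t,i}=-\frac{\partial F(\theta_{t,K})}{\partial w_{t,i}},\qquad w_{t+1,i}\propto w_{t,i}\exp(\beta a_{t,i}). \tag{3}$$

The derivative holds $\theta_t$ fixed. We also allow $K=\infty$, meaning $\theta_{t+1}=\theta(w_t)$. That case is mirror descent on (1) with exact hypergradients.

**Lemma 3.1 (The scores).** *For finite $K$,*

$$a_{t,i}=\eta\sum_{k=0}^{K-1}\big\langle M_{K-1}\cdots M_{k+1}\nabla\ell_i(\theta_{t,k}),\,\nabla F(\theta_{t+1})\big\rangle, \tag{4}$$

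*where $M_j=I-\eta\nabla^2\ell_{w_t}(\theta_{t,j})$ and an empty product is $I$. For $K=\infty$,*

$$a_{t,i}=\big\langle\nabla\ell_i(\theta_{t+1}),\,[\nabla^2\ell_{w_t}(\theta_{t+1})]^{-1}\nabla F(\theta_{t+1})\big\rangle. \tag{5}$$

For $K=1$, the score is $\eta\langle\nabla\ell_i(\theta_t),\nabla F(\theta_{t+1})\rangle$. Thus $\beta$ is the speed of the weights relative to that of the model.

### 3.3 Dynamics with a Reachable Target

Near an inner equilibrium, looking ahead multiplies the validation gradient by $p_K(\nabla^2\ell_w)$, where

$$p_K(h):=\eta\sum_{k<K}(1-\eta h)^k,\qquad p_\infty(h):=1/h.$$

This matrix has condition number at most $\kappa_K:=p_K(\mu)/p_K(L)$.

**Definition 3.2 (Total angle).** Let $\varphi(s):=\arcsin\frac{s-1}{s+1}$, and set

$$\Phi_K:=\varphi(\kappa)+\varphi(\kappa_F)+\varphi(\kappa_K).$$

A positive definite matrix with condition number $s$ turns a vector by at most $\varphi(s)$. The three terms account for the source curvature, the target curvature, and the look-ahead.

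**Theorem 3.3 (Global convergence).** *Suppose that the target is reachable and $\Phi_K<\pi/2$. For every initialization there is $\beta_0>0$ such that either of the following conditions implies conclusions 1 and 2 below:*

- *(S1) $\beta\le\beta_0$.*
- *(S2) $K=1$ and $\eta L_F^2\,(L^2/\mu_F+\beta G^2)\le\mu\mu_F\cos\Phi_1$.*

1. *We have $\theta_t\to\theta^*$ and $w_t\to w_\infty\in W^*$. The support of $w_\infty$ contains the support of every element of $W^*$.*
2. *If $W^*$ contains a strictly positive vector, both sequences converge geometrically.*

*Under (S2), we also have*

$$\frac1T\sum_{t=1}^T\|\theta_t-\theta^*\|^2\le\frac{2\big(F(\theta_0)-F(\theta^*)+\beta^{-1}\log(1/w_{\min})\big)}{\eta T\,\mu\mu_F\cos\Phi_1}. \tag{6}$$

For any $\beta$, a small enough $\eta$ satisfies (S2). So even very fast weights cannot permanently discard a source that some optimal mixture uses.

The next theorem shows that $\pi/2$ cannot be replaced by a larger number at any horizon.

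**Theorem 3.4 (Failure above the threshold).** *Fix $\mu,L,\mu_F,L_F,\eta$ and $K\le\infty$ with $\Phi_K>\pi/2$. There are quadratic losses on $\mathbb R^2$ with these curvature bounds, and a point $z\ne\theta^*$, with the following properties.*

1. *The set $W^*$ contains a strictly positive vector.*
2. *From uniform weights and any $\theta_0$ in a ball around $z$, both $\theta_t$ and $\theta(w_t)$ converge to $z$, for every $\beta>0$.*

If $\mu<L$, the ratio between corresponding terms of $p_K(\mu)$ and $p_K(L)$ increases with the index. Hence $\kappa_K$ increases strictly from $\kappa_1=1$ to $\kappa_\infty=\kappa$, and $\Phi_K$ increases with it. The table lists the resulting conditions for global convergence at the two extreme horizons.

| Horizon | Equal conditioning, $\kappa_F=\kappa$ | Isotropic target, $\kappa_F=1$ |
|---|---|---|
| $K=1$ | $\kappa<3+2\sqrt2$ | every $\kappa$ |
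| $K=\infty$ | $\kappa<3$ | $\kappa<3+2\sqrt2$ |

A single additional step can cross the threshold. For $\kappa=40$, $\kappa_F=1$ and $\eta=1/L$, we have $\Phi_1\approx72^\circ$ and $\Phi_2\approx91^\circ$. On the instance of Theorem 3.4, the two-step method is trapped for every $\beta$. The one-step method solves that instance from the same start for all small $\beta$.

### 3.4 Dynamics with an Unreachable Target

Without reachability, good conditioning no longer ensures convergence.

**Theorem 3.5 (Perpetual oscillation).** *Fix a finite $K$, a step size $\eta\in(0,1)$, and $\kappa_0>1$. There are three quadratic sources on $\mathbb R^3$ with $\kappa\le\kappa_0$ and $\eta L<1$, and a target $F(\theta)=\frac12\|\theta-\theta^*\|^2$, with the following property. For every $\beta>0$ and Lebesgue-almost every $(\theta_0,w_0)$, neither $\theta_t$ nor $w_t$ converges.*

An analysis of limits therefore cannot establish sparsity in general. We prove sparsity directly along the trajectory.

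A quadratic source with Hessian $H_i$ is described, up to an additive constant, by

$$\xi_i=(H_i,g_i)\in\mathbb R^D,\qquad D=d(d+3)/2.$$

Call the sources *generic* if no $D+1$ of these points lie on an affine hyperplane. This holds for almost every choice of the points.

**Theorem 3.6 (Collapse without convergence).** *Consider $n>D$ generic quadratic sources and an unreachable target. Let $\gamma>0$ be the distance from $0$ to the convex hull of the $g_i$. Assume one of the following:*

- *$\varphi(\kappa_F)+\varphi(\kappa_K)<\pi/2$, and $\beta$ is sufficiently small.*
- *$K=1$, $\eta<\mu_F\gamma/(LL_FG)$, and $\beta>0$ is arbitrary.*

*Then there are $C,c>0$ such that, at every round $t$, the total weight outside the $D$ heaviest sources is at most $Ce^{-ct}$.*

The heavy sources may change over time. Their number is bounded independently of $n$.

### 3.5 Inverse-Hessian Scores with Fast Weights

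Ivanova and Ablin (2023) evaluate the exact hypergradient formula at the current model. After rescaling time, their dynamics are

$$\dot\theta=-\nabla\ell_w(\theta),\qquad \dot w_i=\beta w_i\big(a_i-\langle w,a\rangle\big),\qquad a_i=\big\langle\nabla\ell_i(\theta),[\nabla^2\ell_w(\theta)]^{-1}\nabla F(\theta)\big\rangle. \tag{7}$$

Unlike the one-step method, this flow has no guarantee that covers all speed ratios, even for nearly isotropic losses.

**Theorem 3.7 (Instability of the inverse-Hessian flow).** *For every $\kappa_0>1$, there are three quadratic sources on $\mathbb R^2$ and a quadratic target such that $\kappa,\kappa_F\le\kappa_0$ and the uniform mixture lies in $W^*$. For every sufficiently large $\beta$ and almost every initialization, the weights in (7) do not converge.*

When $\kappa_0<3+2\sqrt2$, Theorem 3.3 applies to this instance. The one-step method then converges geometrically for every $\beta$, provided $\eta$ is small enough.

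## 4 Conclusion

For reachable targets, the angle $\Phi_K$ determines when warm-started data mixing is globally convergent, and the shortest horizon has the widest guarantee. For unreachable targets, every finite horizon can fail to converge, and the weights can be proved sparse without having a limit.

The results assume strong convexity and exact gradients. They do not decide the boundary case $\Phi_K=\pi/2$, and we do not claim that the number $D$ in Theorem 3.6 is optimal.

## Appendix A. Score Expressions and Basic Estimates

Throughout the appendices,

$$x_t:=\theta_t-\theta^*,\qquad e_t:=\|\theta_t-\theta(w_t)\|,\qquad q:=(1-\eta\mu)^K<1,$$

with $q=0$ for $K=\infty$.

### A.1 Proof of Lemma 3.1

Let $v_k=\partial\theta_{t,k}/\partial w_{t,i}$. Differentiating (2) gives

$$v_0=0,\qquad v_{k+1}=M_kv_k-\eta\nabla\ell_i(\theta_{t,k}).$$

Unrolling this recursion in $a_{t,i}=-\langle v_K,\nabla F(\theta_{t+1})\rangle$ gives (4). Implicit differentiation of $\nabla\ell_w(\theta(w))=0$ gives (5). ∎

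### A.2 Estimates Along a Trajectory

For a smooth function $f$, let $a_t[f]$ denote (4) or (5) with $\nabla f$ in place of $\nabla\ell_i$. The trajectory and the matrices are left unchanged, so $a_t[f]$ is linear in $f$. Put

$$P_t:=p_K\big(\nabla^2\ell_{w_t}(\theta_{t+1})\big).$$

This matrix is symmetric, with spectrum in $[p_K(L),p_K(\mu)]$.

**Lemma A.1.** *The following hold for every $\beta>0$.*

*(a) All iterates and all points $\theta(w)$ lie in the ball of radius $R$ around $\theta^*$. On this ball, $\|\nabla\ell_i\|\le G$.*

*(b) We have $\|a_t\|_\infty\le p_K(\mu)GL_F\|x_{t+1}\|$ and $\|w_{t+1}-w_t\|_1\le\beta\|a_t\|_\infty$.*

*(c) We have $(1-q)e_t\le\|\theta_{t+1}-\theta_t\|$ and $e_{t+1}\le qe_t+(G/\mu)\|w_{t+1}-w_t\|_1$.*

*(d) If $\nabla f$ is bounded and Lipschitz on the ball, then*

$$\big|a_t[f]-\langle\nabla f(\theta_{t+1}),P_t\nabla F(\theta_{t+1})\rangle\big|\le C\,e_t\|x_{t+1}\|.$$

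*The constant $C$ is independent of $t$ and $\beta$. It depends on $f$ only through these two bounds.*

*Proof.* (a) A gradient step on $\ell_w$ is a $(1-\eta\mu)$-contraction. It moves $\theta^*$ by at most $\eta G_0\le\eta\mu R$. It therefore preserves the ball, which must contain its fixed point $\theta(w)$. Smoothness gives the gradient bound.

(b) The first bound follows from Lemma 3.1 and $\|M_j\|\le1-\eta\mu$. For the second, consider the path $w_i(s)\propto w_{t,i}e^{s\beta a_{t,i}}$ for $s\in[0,1]$. Its $\ell_1$ speed is $\beta$ times the mean absolute deviation of $a_t$ under $w(s)$. This deviation is at most the standard deviation, which is at most $\|a_t\|_\infty$.

(c) Contraction gives $\|\theta_{t+1}-\theta(w_t)\|\le qe_t$. Strong convexity gives

$$\mu\|\theta(w')-\theta(w)\|\le\|\nabla\ell_{w'}(\theta(w))\|\le G\|w'-w\|_1.$$

Both claims now follow from the triangle inequality.

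(d) The difference is zero for $K=\infty$. For finite $K$, every inner iterate is within $e_t$ of $\theta(w_t)$, and hence within $2e_t$ of $\theta_{t+1}$. In (4), replace each $\theta_{t,k}$ by $\theta_{t+1}$, one factor at a time. All factors are bounded and Lipschitz, and $\|\nabla F(\theta_{t+1})\|\le L_F\|x_{t+1}\|$. Each of the finitely many replacements costs $O(e_t\|x_{t+1}\|)$. The resulting matrix sum is $P_t$. ∎

### A.3 The Turning Angle

The following is a standard form of Kantorovich's inequality.

**Lemma A.2.** *Let $H$ be symmetric with spectrum in $[a,b]$, where $a>0$. The angle between $x\ne0$ and $Hx$ is at most $\varphi(b/a)$. In $\mathbb R^2$, for any $x\neq0$ and either orientation, some $H$ with eigenvalues $a,b$ attains this angle.*

*Proof.* Since $(H-aI)(bI-H)\succeq0$,

$$(a+b)\langle x,Hx\rangle\ge\|Hx\|^2+ab\|x\|^2\ge2\sqrt{ab}\,\|Hx\|\|x\|.$$

Also $2\sqrt{ab}/(a+b)=\cos\varphi(b/a)$. Equality holds for $H=\operatorname{diag}(a,b)$ and $x=(\sqrt b,\sqrt a)$. Rotations and reflections give every direction and both orientations. ∎

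## Appendix B. Theorem 3.3 on Global Convergence

**Step 1. An optimal mixture is positively aligned with the target.**

Fix $w^*\in W^*$. Both $\nabla\ell_{w^*}$ and $\nabla F$ vanish at $\theta^*$. Averaging their Hessians along a segment gives

$$\nabla\ell_{w^*}(\theta_{t+1})=\bar Hx_{t+1},\qquad\nabla F(\theta_{t+1})=\bar Bx_{t+1},$$

where $\bar H$ and $\bar B$ have spectra in $[\mu,L]$ and $[\mu_F,L_F]$.

Apply Lemma A.2 to $\bar H$, $\bar B$ and $P_t$. By the triangle inequality for angles, the angle between $\bar Hx_{t+1}$ and $P_t\bar Bx_{t+1}$ is at most $\Phi_K$. Hence

$$\langle\nabla\ell_{w^*}(\theta_{t+1}),P_t\nabla F(\theta_{t+1})\rangle\ge c\|x_{t+1}\|^2,\qquad c:=\mu\mu_Fp_K(L)\cos\Phi_K>0. \tag{8}$$

**Step 2. The potential.**

The update (3) and Hoeffding's lemma give

$$
\begin{aligned}
\frac{\mathrm{KL}(w^*\|w_{t+1})-\mathrm{KL}(w^*\|w_t)}{\beta}
&=-\langle w^*,a_t\rangle+\frac1\beta\log\sum_iw_{t,i}e^{\beta a_{t,i}}\\
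&\le\langle w_t-w^*,a_t\rangle+\frac\beta2\|a_t\|_\infty^2.
\end{aligned}\tag{9}
$$

In the next two steps we choose $E_t\ge0$, independent of $w^*$, so that

$$V_t(w^*):=\beta^{-1}\mathrm{KL}(w^*\|w_t)+E_t$$

satisfies

$$V_{t+1}(w^*)\le V_t(w^*)-\frac c2\|x_{t+1}\|^2\qquad\text{for all }w^*\in W^*. \tag{10}$$

**Step 3. Descent under (S1).**

Apply Lemma A.1(d) to $f=\ell_{w_t}-\ell_{w^*}$. Since $\|\nabla\ell_{w_t}(\theta_{t+1})\|\le Le_t$, inequality (8) gives

$$\langle w_t-w^*,a_t\rangle\le-c\|x_{t+1}\|^2+C_1e_t\|x_{t+1}\|\le-\frac{3c}4\|x_{t+1}\|^2+\frac{C_1^2}{c}e_t^2.$$

Parts (b) and (c) of the lemma give

$$\|a_t\|_\infty\le C_2\|x_{t+1}\|,\qquad e_{t+1}\le qe_t+\beta C_3\|x_{t+1}\|.$$

The constants are independent of $t$, $\beta$ and $w^*$. By convexity of the square,

$$e_{t+1}^2\le qe_t^2+\frac{\beta^2C_3^2}{1-q}\|x_{t+1}\|^2.$$

Set $E_t=Ae_t^2$ with $A=C_1^2/(c(1-q))$. Combining these bounds with (9), the terms in $e_t^2$ cancel:

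$$V_{t+1}-V_t\le-\Big(\frac{3c}4-\frac{\beta C_2^2}2-\frac{A\beta^2C_3^2}{1-q}\Big)\|x_{t+1}\|^2.$$

This implies (10) for all $\beta$ below some $\beta_0>0$.

**Step 4. Descent under (S2).**

Here $P_t=\eta I$ and $c=\eta\mu\mu_F\cos\Phi_1$. Set $E_t=F(\theta_t)-F(\theta^*)$ and $s_t=\|\theta_{t+1}-\theta_t\|$. Strong convexity gives

$$\langle w_t,a_t\rangle=\langle\theta_t-\theta_{t+1},\nabla F(\theta_{t+1})\rangle\le E_t-E_{t+1}-\frac{\mu_F}2s_t^2.$$

By (8) and smoothness,

$$\langle w^*,a_t\rangle\ge c\|x_{t+1}\|^2-\eta LL_Fs_t\|x_{t+1}\|.$$

Insert these bounds and $\|a_t\|_\infty\le\eta GL_F\|x_{t+1}\|$ into (9), then maximize over $s_t$. The result is

$$V_{t+1}-V_t\le-\Big(c-\frac{\eta^2L_F^2}2\Big(\frac{L^2}{\mu_F}+\beta G^2\Big)\Big)\|x_{t+1}\|^2.$$

Condition (S2) gives (10). Summing (10) and using $\mathrm{KL}(w^*\|w_0)\le\log(1/w_{\min})$ proves (6).

**Step 5. Convergence of both sequences.**

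By (10), $\sum_t\|x_t\|^2<\infty$, so $\theta_t\to\theta^*$. Lemma A.1(c) gives

$$e_t\le\frac{\|x_t\|+\|x_{t+1}\|}{1-q}.$$

Moreover, $\|\sum_iw_{t,i}g_i\|=\|\nabla\ell_{w_t}(\theta^*)\|\le L(\|x_t\|+e_t)$. For either choice of $E_t$, it follows that

$$E_t+\Big\|\sum_iw_{t,i}g_i\Big\|^2\le C_4\big(\|x_t\|^2+\|x_{t+1}\|^2\big)\longrightarrow0. \tag{11}$$

Let $w_\infty$ be a limit point of $(w_t)$. By (11), it lies in $W^*$. The sequence $V_t(w_\infty)$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. Pinsker's inequality gives $w_t\to w_\infty$.

For each $w^*\in W^*$ and each $i$,

$$w_i^*\log(1/w_{t,i})-\log n\le\mathrm{KL}(w^*\|w_t)\le\beta V_0(w^*).$$

Thus $\inf_tw_{t,i}>0$ whenever $w_i^*>0$. This proves conclusion 1.

**Step 6. Geometric convergence.**

Suppose that $W^*$ contains a positive vector. By Step 5, all weights stay above some $\underline w>0$. Bounding relative entropy by the chi-square divergence gives

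$$\mathrm{KL}(w^*\|w_t)\le\|w^*-w_t\|_2^2/\underline w.$$

Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. For $w\in\Delta$, it gives

$$\operatorname{dist}(w,W^*)\le C_5\Big\|\sum_iw_ig_i\Big\|.$$

Put $V_t^*=\min_{w^*\in W^*}V_t(w^*)$. This sequence also satisfies (10). Together with (11), we obtain

$$V_{t+1}^*\le V_t^*\le C_6\big(\|x_t\|^2+\|x_{t+1}\|^2\big)\le C_7\big(V_{t-1}^*-V_{t+1}^*\big).$$

Therefore $V_{t+1}^*\le\frac{C_7}{1+C_7}V_{t-1}^*$. By (10), $\|x_t\|$ decays geometrically. By Lemma A.1(b), so do the increments of $w_t$. ∎

## Appendix C. Theorem 3.4 on Failure Above the Threshold

**Step 1. Attaining all three angles.**

Fix a unit vector $z\in\mathbb R^2$. Use Lemma A.2 to choose three symmetric matrices:

- $B$ has eigenvalues $\mu_F,L_F$ and turns $z$ counterclockwise by $\varphi(\kappa_F)$.
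- $H_1$ has eigenvalues $\mu,L$, and $P=p_K(H_1)$ turns $Bz$ counterclockwise by $\varphi(\kappa_K)$.
- $H_2$ has eigenvalues $\mu,L$ and turns $z$ clockwise by $\varphi(\kappa)$.

The second choice is possible because $P$ shares its eigenvectors with $H_1$ and has eigenvalues $p_K(\mu),p_K(L)$.

The oriented angle from $H_2z$ to $PBz$ is $\Phi_K\in(\pi/2,3\pi/2)$. Hence $\langle H_2z,PBz\rangle<0$. Define

$$F(\theta)=\tfrac12\theta^\top B\theta,\qquad f_1(\theta)=\tfrac12(\theta-z)^\top H_1(\theta-z),\qquad f_2(\theta)=\tfrac12\theta^\top H_2\theta+\varepsilon\langle H_1z,\theta\rangle.$$

Choose $\varepsilon>0$ small enough that $\langle\nabla f_2(z),PBz\rangle=-2\delta$ for some $\delta>0$.

The sources are $n-1$ copies of $f_1$ and one copy of $f_2$. We have $\theta^*=0$ and $\nabla f_2(0)=-\varepsilon\nabla f_1(0)$. Thus $W^*$ contains a positive vector.

**Step 2. An invariant neighborhood.**

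Let $v_t$ be the weight of $f_2$. The difference $a_t[f_2]-a_t[f_1]$ is a continuous function of $(\theta_t,v_t)$, independent of $n$ and $\beta$. At $(z,0)$, every inner iterate equals $z$, so the difference is $-2\delta$. Choose $r\in(0,1)$ so that it is at most $-\delta$ whenever $\|\theta_t-z\|\le r$ and $v_t\le r$.

Put $\bar v=\min\{r,\mu r/\|\nabla f_2(z)\|\}$ and take $n\ge1/\bar v$. Uniform initialization gives $v_0\le\bar v$.

Suppose that $v_t\le\bar v$ and $\|\theta_t-z\|\le r$. An inner step is a $(1-\eta\mu)$-contraction that moves $z$ by at most $\eta\mu r$. Hence $\|\theta_{t+1}-z\|\le r$, including when $K=\infty$. Also,

$$\frac{v_{t+1}}{1-v_{t+1}}\le e^{-\beta\delta}\frac{v_t}{1-v_t}.$$

By induction the neighborhood is invariant, and $v_t\to0$. Thus $\theta(w_t)\to z$. Lemma A.1(c) gives $e_t\to0$, so $\theta_t\to z$. ∎

## Appendix D. Theorems 3.5 and 3.7 on Non-convergence

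### D.1 Unstable Fixed Points

We need a version of the standard avoidance argument that allows noninvertible maps.

**Lemma D.1.** *Let $T:\mathbb R^k\to\mathbb R^k$ be continuously differentiable, with Jacobian invertible almost everywhere. Suppose that $T(z)=z$ and that $J=DT(z)$ has an eigenvalue of modulus greater than one. Then the set of points whose orbits converge to $z$ has measure zero.*

*Proof.* Split $\mathbb R^k=E\oplus E'$ into the invariant subspaces for eigenvalues of modulus greater than one and at most one. Choose norms and constants $a>b>1$ such that $J$ expands by at least $a$ on $E$ and by at most $b$ on $E'$. Use the maximum of these norms on $\mathbb R^k$.

Choose a closed ball $U$ around $z$ on which $x\mapsto T(x)-Jx$ is $(a-b)/2$-Lipschitz. Suppose that two points of $U$ differ by $(v,v')$ with $\|v\|\ge\|v'\|$. Their images differ by $(v_+,v_+')$, where

$$\|v_+\|\ge\tfrac{a+b}2\|v\|\ge\|v'_+\|.$$

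If both orbits remain in $U$, iterating this inequality forces $v=0$.

Let $N$ be the closed set of points whose orbits remain in $U$. It meets every translate of $E$ in at most one point, so it is null by Fubini's theorem. Away from a null set, $T$ is a local diffeomorphism, so preimages of null sets are null. Every orbit converging to $z$ starts in the null set $\bigcup_{t\ge0}T^{-t}(N)$. ∎

In both constructions below, we identify $\mathbb R^2$ with $\mathbb C$. We write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$ and $\omega=e^{2\pi\mathrm i/3}$, and index the sources by $j=0,1,2$.

### D.2 Proof of Theorem 3.5

**Step 1. The instance.**

Put $p=1-(1-\eta)^K$ and $r=K\eta(1-\eta)^{K-1}$. Since $p\ge r>0$, we can choose $\zeta\in\mathbb C$ such that

$$\lambda:=(2p-r)\operatorname{Re}\zeta-p-\mathrm ir\operatorname{Im}\zeta=e^{5\pi\mathrm i/12}.$$

Thus $|\lambda|=1$ and $0<\operatorname{Re}\lambda<1/2$.

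For $\theta=(y,s)\in\mathbb C\times\mathbb R$ and small $\varepsilon>0$, define

$$\ell_j=\tfrac12|y-\omega^j|^2+\tfrac12s^2+\varepsilon s\langle\zeta\omega^j,y-\omega^j\rangle,\qquad F=\tfrac12|y|^2+\tfrac12(s+1/\varepsilon)^2.$$

The source Hessians have eigenvalues $1$ and $1\pm\varepsilon|\zeta|$. So the curvature requirements hold for small $\varepsilon$. All $O(\cdot)$ constants below depend only on $K$ and $\eta$.

**Step 2. The dynamics in reduced coordinates.**

Write $s=\varepsilon\sigma$ and $m=\sum_jw_j\omega^j$. One inner step is

$$y^+=y-\eta(y-m+\varepsilon^2\sigma\zeta m),\qquad \sigma^+=\sigma-\eta\big(\sigma+\langle\zeta m,y\rangle-\operatorname{Re}\zeta\big). \tag{12}$$

Up to a constant, $F=\frac12|y|^2+\sigma+\frac12\varepsilon^2\sigma^2$. Let $\Psi_\varepsilon(y,\sigma,m)$ be this quantity after $K$ steps. It is a polynomial in its real arguments and in $\varepsilon^2$.

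Every positive weight vector has a unique representation $w_j\propto\exp\langle\omega^j,u\rangle$ with $u\in\mathbb C$. In this representation, $m(u)=u/2+O(|u|^2)$. The score differences are

$$a_j-a_k=\langle\omega^j-\omega^k,-\nabla_m\Psi_\varepsilon\rangle.$$

Hence the weight update is $u^+=u-\beta\nabla_m\Psi_\varepsilon$.

Let $T$ denote one full round in the coordinates $(y,\sigma,u)$. It is real analytic and commutes with the rotation $(y,\sigma,u)\mapsto(\omega y,\sigma,\omega u)$.

At $\varepsilon=0$, equation (12) gives $y_k=m+(1-\eta)^k(y-m)$. Therefore

$$\sum_{k<K}\eta(1-\eta)^{K-1-k}y_k=(p-r)m+ry.$$

Up to terms independent of $m$, it follows that

$$\Psi_0=\tfrac12|(1-p)y+pm|^2-(p-r)(\operatorname{Re}\zeta)|m|^2-r\langle\zeta m,y\rangle.$$

Differentiating gives $-\nabla_m\Psi_0=\lambda_1y+\lambda_2m$, where

$$\lambda_1=r\bar\zeta-p(1-p),\qquad\lambda_2=2(p-r)\operatorname{Re}\zeta-p^2. \tag{13}$$

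Note that $\lambda_2$ is real and $\lambda_1+\lambda_2=\lambda$.

**Step 3. The only possible limit is the uniform mixture.**

For $|m|\le1$, the fixed point of (12) is

$$\sigma(m)=\frac{(1-|m|^2)\operatorname{Re}\zeta}{1-\varepsilon^2|\zeta|^2|m|^2},\qquad y(m)=\big(1-\varepsilon^2\sigma(m)\zeta\big)m. \tag{14}$$

By Lemma A.1(c), convergence of either $\theta_t$ or $w_t$ implies $e_t\to0$. For small $\varepsilon$, (14) determines $m$, and hence $w$, continuously from $\theta(w)$. So if one sequence converges, both do, and the limiting model is the inner minimizer.

Let $\delta_\varepsilon(m)$ be $-\nabla_m\Psi_\varepsilon$ evaluated at (14). It is smooth in $(m,\varepsilon^2)$. Symmetry gives $\delta_\varepsilon(0)=0$, and (13) gives $\delta_0(m)=\lambda m$. Hence

$$\delta_\varepsilon(m)=\lambda m+O(\varepsilon^2|m|). \tag{15}$$

Suppose that the trajectory converges with $m_t\to m_\infty\ne0$. Put $\delta=\delta_\varepsilon(m_\infty)$, which is nonzero by (15). Then $u_t/t\to\beta\delta$, so the limiting weights are supported on the maximizers of $\langle\omega^j,\delta\rangle$.

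Some cube root of unity lies within $60^\circ$ of $\delta$. Thus

$$\langle m_\infty,\delta\rangle\ge\tfrac12|\delta|\ge\tfrac12|m_\infty||\delta|.$$

But (15) gives

$$\frac{\langle m_\infty,\delta\rangle}{|m_\infty||\delta|}=\operatorname{Re}\lambda+O(\varepsilon^2)<\frac12,$$

a contradiction. The only possible limit is therefore the fixed point $z=(0,\operatorname{Re}\zeta,0)$.

**Step 4. This fixed point is unstable for every $\beta$.**

By the rotation symmetry, $DT(z)$ splits into a scalar block for $\sigma$ and a complex-linear block $J$ for $(y,u)$. When $m=0$, a round multiplies $y$ by exactly $1-p$. Together with (13), this gives

$$I-J=\begin{pmatrix}p&-p/2+O(\varepsilon^2)\\-\beta\big(\lambda_1+O(\varepsilon^2)\big)&-\beta\big(\lambda_2/2+O(\varepsilon^2)\big)\end{pmatrix}.$$

Its eigenvalues $\nu_1,\nu_2$ satisfy

$$\nu_1\nu_2=-\beta\big(p\lambda/2+O(\varepsilon^2)\big),\qquad\operatorname{Im}(\nu_1+\nu_2)=O(\beta\varepsilon^2). \tag{16}$$

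Suppose that both eigenvalues of $J$ lie in the closed unit disc. Then $|\nu_j|\le2$ and $\operatorname{Re}\nu_j\ge0$. The first identity in (16) gives $\beta\le16/p$ for small $\varepsilon$. Consequently,

$$\operatorname{Re}(\nu_1\nu_2)\ge-\operatorname{Im}\nu_1\operatorname{Im}\nu_2\ge-\tfrac14\big(\operatorname{Im}(\nu_1+\nu_2)\big)^2\ge-O(\beta\varepsilon^4).$$

However, (16) also gives $\operatorname{Re}(\nu_1\nu_2)\le-\beta p\operatorname{Re}\lambda/4$. After dividing by $\beta$, these bounds contradict each other for small $\varepsilon$, independently of $\beta$.

**Step 5. Almost no orbit converges.**

Fix $\theta$ and send $u\to+\infty$ along the real axis. Then $Dm(u)\to0$. The Jacobian of $T$ tends to a block triangular matrix with determinant

$$\det(I-\eta\nabla^2\ell_0)^K\ne0.$$

So the analytic function $\det DT$ is not identically zero, and its zero set is null. Lemma D.1 and Steps 3 and 4 complete the proof. ∎

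### D.3 Proof of Theorem 3.7

**Step 1. The instance.**

Choose noncommuting positive definite $2\times2$ matrices $H,B$ close to $I$. Take them close enough that their condition numbers are at most $\kappa_0$ and that $N=H^{-1}B$ has positive definite symmetric part $S$. Since $H$ and $B$ do not commute, $N\ne S$. Define

$$g_j=\sqrt2\,S^{-1/2}\omega^j,\qquad\ell_j(\theta)=\tfrac12\theta^\top H\theta+\langle g_j,\theta\rangle,\qquad F(\theta)=\tfrac12\theta^\top B\theta.$$

Under uniform weights, the $g_j$ have mean zero and covariance $S^{-1}$. In particular, the uniform mixture lies in $W^*$.

Write $w_j\propto\exp\langle g_j,u\rangle$ and $m(u)=\sum_jw_jg_j$. The flow (7) becomes

$$\dot\theta=-H\theta-m(u),\qquad\dot u=\beta N\theta. \tag{17}$$

**Step 2. The only possible limit is the origin.**

If the weights converge, then $m\to m_\infty$ and $\theta\to\theta_\infty=-H^{-1}m_\infty$. Hence $u(t)/t\to\beta N\theta_\infty$. The limiting weights are supported on the maximizers of $\langle g_j,N\theta_\infty\rangle$. This maximum is nonnegative because $\sum_jg_j=0$. Therefore

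$$0\le\langle m_\infty,N\theta_\infty\rangle=-\theta_\infty^\top B\theta_\infty.$$

It follows that $\theta_\infty=m_\infty=0$. The limiting weights are uniform, so $u\to0$.

**Step 3. The origin is unstable for large $\beta$.**

In the coordinates $(\theta,u/\sqrt\beta)$, the Jacobian of (17) at the origin, divided by $\sqrt\beta$, is

$$\begin{pmatrix}-H/\sqrt\beta&-S^{-1}\\N&0\end{pmatrix}.$$

As $\beta\to\infty$, its eigenvalues tend to $\pm\sqrt{-\nu}$, where $\nu$ ranges over the eigenvalues of $S^{-1}N$.

The matrix $S^{-1}N$ is similar to $I+S^{-1/2}(N-S)S^{-1/2}$. The second term is nonzero and skew-symmetric, so $\nu=1\pm\mathrm i\tau$ with $\tau\ne0$. Thus one limiting eigenvalue has positive real part, and the origin is unstable for all large $\beta$.

The vector field in (17) is smooth and globally Lipschitz. Its time-one map is therefore a diffeomorphism, and Lemma D.1 applies. ∎

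## Appendix E. Theorem 3.6 on Collapse

**Step 1. The weights form an exponential family.**

For $\xi=(H,g)\in\mathbb R^D$, let $f_\xi$ be a quadratic with gradient $H(\theta-\theta^*)+g$. The map $\xi\mapsto a_t[f_\xi]$ is linear, so it equals $\langle\xi,Z_t\rangle$ for some $Z_t\in\mathbb R^D$. With $U_t=\beta\sum_{s<t}Z_s$,

$$w_{t,i}\propto w_{0,i}\exp\langle\xi_i,U_t\rangle. \tag{18}$$

**Step 2. The natural parameter grows linearly.**

Consider $\xi^\circ=(I,0)$, corresponding to $f^\circ=\frac12\|\theta-\theta^*\|^2$. This function need not be a source. We show that

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}a_t[f^\circ]>0. \tag{19}$$

Under the first hypothesis, Lemmas A.1(d) and A.2 give

$$a_t[f^\circ]\ge c^\circ\|x_{t+1}\|^2-Ce_t\|x_{t+1}\|,$$

where $c^\circ=\mu_Fp_K(L)\cos(\varphi(\kappa_F)+\varphi(\kappa_K))>0$.

Lemma A.1(a)–(c) gives $\limsup_te_t=O(\beta)$. For every $w$, we also have

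$$\gamma\le\|\nabla\ell_w(\theta^*)\|\le L\|\theta(w)-\theta^*\|.$$

Hence $\|x_t\|\ge\gamma/L-e_t$. For small $\beta$, the score $a_t[f^\circ]$ is eventually bounded below by a positive constant. This proves (19).

Under the second hypothesis, choose a unit vector $v$ with $\langle g_i,v\rangle\ge\gamma$ for every $i$. Then

$$\langle x_{t+1}-x_t,v\rangle\le-\eta\big(\gamma-L\|x_t\|\big).$$

Put $b_T=T^{-1}\sum_{t=1}^T\|x_t\|$. Summing the last inequality and using boundedness of the iterates gives $\liminf_Tb_T\ge\gamma/L$. Since $\|x_{t+1}-x_t\|\le\eta G$,

$$a_t[f^\circ]=\eta\langle x_t,\nabla F(\theta_{t+1})\rangle\ge\eta\big(\mu_F\|x_{t+1}\|^2-\eta GL_F\|x_{t+1}\|\big).$$

By Jensen's inequality, the average in (19) is at least $\eta b_T(\mu_Fb_T-\eta GL_F)$. The assumed bound on $\eta$ proves (19).

In either case, $\langle\xi^\circ,U_t\rangle$ grows at least linearly. Hence $\|U_t\|\ge c_1t$ for some $c_1>0$ and all large $t$.

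**Step 3. At most $D$ sources can share the lead.**

For a unit vector $U$, consider the gap between the largest and the $(D+1)$-th largest of the numbers $\langle\xi_i,U\rangle$. This gap is continuous in $U$. It is positive, since otherwise $D+1$ of the points would lie on a hyperplane. By compactness, it is at least some $\delta>0$.

Let $j$ maximize $\langle\xi_j,U_t\rangle$. For any $i$ outside the top $D$ in this ordering, (18) gives

$$w_{t,i}\le\frac{w_{t,i}}{w_{t,j}}\le\frac{w_{0,i}}{w_{\min}}e^{-\delta\|U_t\|}.$$

Their total weight is at most $e^{-\delta c_1t}/w_{\min}$ for all large $t$. The weight outside the $D$ heaviest sources is no larger. Increasing the constant covers the remaining rounds. ∎
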